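# Characterizing EVOI-Sufficient Query Sets When Responses Are Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a finite decision problem may put $n$ queries, each with $k$ responses, to its user before acting. Cohn, Singh and Durfee (2014) proved that if the user never errs, then decision-set queries (which ask which of $k$ sets holds the best decision) attain the largest possible Expected Value of Information (EVOI). We extend this theorem to users whose responses arrive as intended with probability $\delta$ and are otherwise uniformly random. A softened form of decision-set query is EVOI-sufficient for every $\delta$. The original form is not: for every $\delta<1$ it can retain as little as a $k^{1-n}$ fraction of the optimal EVOI. We then determine how many more queries repair this loss. For fixed $k$, exact sufficiency is restored at depth $\Theta(n\min\{n,1/\delta\})$. Our main result is a sharp threshold: for fixed $\delta<1$, the worst-case fraction of EVOI retained jumps from $o(1)$ to $1-o(1)$ at depth $\kappa n\pm n^{3/4}$, where

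$$\kappa=1+\frac{\ln\frac1{1-\delta}}{\delta\,\ln\left(1+\frac{k\delta}{1-\delta}\right)}.$$

We close with an efficient algorithm that retains a $1-1/e-o(1)$ fraction at this depth.

## 1 Introduction

An agent that makes decisions for a person rarely knows everything that bears on them, and it can often do better by asking first. For instance, an agent planning meals might ask "Is your favorite among these dishes or among those?" The answers it receives need not be the ones the user meant to give, since people misread questions and press wrong buttons. Such slips matter most when some decision is occasionally very bad, as a dish is for a user who is allergic to it.

We work in the Bayesian setting of Cohn, Singh and Durfee (2014), where a query is worth its Expected Value of Information (EVOI), the expected improvement it brings to the agent's decision. They call a query set *EVOI-sufficient* if restricting the agent to it never lowers the attainable EVOI. They prove that *decision queries* are sufficient when one query is asked, and that *decision-set queries* are sufficient when $n$ are asked. Both theorems assume that these queries are answered without error.

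In this paper we remove that assumption. We first give a finite family of query trees that is sufficient at every noise level, which contains both earlier theorems as special cases. Its queries ask the user to weigh magnitudes, and we show that this is unavoidable: under any noise, queries that depend only on the user's ranking can lose all but an exponentially small fraction of the EVOI.

Ordinary decision-set queries are simpler, so we then ask how many of them can replace $n$ arbitrary queries subject to the same noise. We find the order of growth for exact sufficiency, and the exact leading constant $\kappa$ for sufficiency up to a factor $1-o(1)$. For binary responses that are wrong one time in ten, $\kappa\approx1.92$. As the noise vanishes, $\kappa$ tends to $2$, although the noiseless constant is $1$.

## 2 Related Work

Much of the literature on elicitation concerns choosing queries from a given set. Our concern is which set to provide, and we compare with earlier work along three dimensions.

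**Sufficiency of query sets.** The closest work is that of Cohn et al. (2014). Whitmeyer (2026) characterizes the undominated ways of summarizing information with $k$ messages, also without transmission errors. Viappiani and Boutilier (2010, 2020) relate optimal decision queries to optimal recommendation sets, including under the constant noise model that we adopt, but those results concern a single query. We know of no earlier sufficiency bounds for noisy query trees.

**Searching and coding with errors.** Identifying an unknown object from unreliable answers is a classical problem (Pelc, 2002). There, asking which set contains the object is already the most general kind of question. Here an unrestricted query can also report how much is at stake, or steer the agent away from a bad decision.

We borrow several tools from this area. Theorem 1 is a sequential form of the nearest-neighbor condition for channel-optimized quantizers (Farvardin and Vaishampayan, 1991; see Liu et al., 2026, for designs with feedback). Lemma 3 combines random coding (Shannon, 1948) with the transmit-then-confirm scheme of Yamamoto and Itoh (1979). Lemma 4 uses a counting argument in the manner of Wolfowitz (1957), and its split into two phases is inspired by Burnashev (1976). Having the sender choose among sampled candidates, as in Lemmas 1 and 2, is familiar from channel simulation (Harsha et al., 2010).

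**Rankings and magnitudes.** Our negative results hide the stakes behind an uninformative ranking. This device is standard in the study of distortion in voting (Procaccia and Rosenschein, 2006).

## 3 Problem Formulation

We describe the decision problem, the response noise, and the query forms to be compared.

### 3.1 Decision Making under Uncertainty

The agent has a prior $\psi$ over models $\omega\in\Omega$ and a finite set $U$ of decisions. Decision $u$ has value $V^u_\omega$, which is integrable under $\psi$. Let $u_0$ be a decision of highest prior expected value, and let $G^u_\omega=V^u_\omega-V^{u_0}_\omega$. We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $[k]=\{1,\dots,k\}$, with $k\ge2$.

Each model induces a *ranking* of $U$ by value, with ties broken by a fixed order on $U$. Cohn et al. break ties by response index instead. The difference is immaterial when ties have probability zero, and our negative results hold under either rule.

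### 3.2 Querying with Noisy Responses

A query $q$ is specified by the probabilities $\Pr(q=j\mid\omega)$ that the user *intends* response $j\in[k]$. With probability $\delta\in(0,1]$ the agent observes the intended response. Otherwise it observes a uniform element of $[k]$. This happens independently for each query.

Thus the law $W_j$ of the observed response, when $j$ is intended, puts mass $a$ on $j$ and mass $b$ on each other response, where

$$b=\frac{1-\delta}{k},\qquad a=b+\delta .$$

Let $\varepsilon=1-a$ be the probability that a response is *corrupted*, that is, differs from the intended one. For $\delta<1$ let $\lambda=\ln(a/b)$.

A depth-$n$ query tree $\mu$ assigns a query to every history of fewer than $n$ observed responses. It has $K=k^n$ leaves $y\in[k]^n$, and the probability $p_\omega(y)$ of reaching $y$ in model $\omega$ satisfies

$$b^n\le p_\omega(y)\le a^n. \tag{1}$$

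A *labeling* names the decision $u_y$ adopted at each leaf. The *gain* of a labeled tree is

$$\mathbb E_{\omega\sim\psi}\sum_y p_\omega(y)\,G^{u_y}_\omega, \tag{2}$$

and $\mathrm{EVOI}(\mu,\psi)$ is the largest gain over labelings. We will often build labeled trees at random. This is harmless, since some realization has at least the average gain.

### 3.3 k-Response Query Forms

**k-Response Queries.** The set $Q_k$ contains all queries with $k$ responses.

**Decision-Set Queries.** A query in $H_k$ presents disjoint sets $U_1,\dots,U_k\subseteq U$, not all empty. The intended response is the index of the set holding the top-ranked decision of their union. When the sets are singletons, it is a *decision query*. To *compare $u$ with $u_0$* means to take $U_1=\{u\}$, $U_2=\{u_0\}$ and the other sets empty.

**Ordinal Queries.** A query is in $O_k$ if its response probabilities depend on $\omega$ only through the ranking. Hence $H_k\subseteq O_k\subseteq Q_k$.

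**Soft Decision-Set Queries.** A *nested set* of height $0$ is a decision $u$, with score $\Phi_\omega(u)=V^u_\omega$. A nested set of height $i+1$ is a tuple $T=(T_1,\dots,T_k)$ of nested sets of height $i$, with score

$$\Phi_\omega(T)=\delta\max_j\Phi_\omega(T_j)+b\sum_j\Phi_\omega(T_j).$$

A soft decision-set query asks which of $k$ nested sets of equal height has the highest score, with ties going to the smallest index. At height $0$ this is the decision query of Cohn et al., and at $\delta=1$ it is their decision-set query.

For a query set $Q$, let $\mathrm{OPT}_n(Q)$ be the supremum of the EVOI of depth-$n$ trees built from $Q$. It is nondecreasing in $n$. Our central quantity is

$$\rho(n,N)=\inf\frac{\mathrm{OPT}_N(H_k)}{\mathrm{OPT}_n(Q_k)},$$

where the infimum is over all finite decision problems and priors with $\mathrm{OPT}_n(Q_k)>0$. Let $N^*(n)$ be the least $N$ with $\rho(n,N)\ge1$.

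We use two standard facts. The first is Hoeffding's inequality in martingale form (Hoeffding, 1963; McDiarmid, 1989). If each of $N$ successive random variables lies in an interval of length $w$, their sum exceeds the sum of their conditional means by $t$ or more with probability at most $e^{-2t^2/(Nw^2)}$, and likewise in the other direction. The second is that the Kullback–Leibler divergence between distinct $W_i$ and $W_j$ equals $\delta\lambda$. By joint convexity, it is at most $\delta\lambda$ between any two mixtures of the $W_j$.

## 4 Summary of Theoretical Results

In this notation, the nonmyopic theorem of Cohn et al. says that $\rho(n,n)=1$ when $\delta=1$. We prove the following.

1. (*At equal depth, soft decision-set queries lose nothing.*) They attain $\mathrm{OPT}_n(Q_k)$ for every $\delta$ (Theorem 1).
2. (*At equal depth, rankings are not enough.*) For every $\delta<1$ we have $k^{-n}\le\rho(n,n)\le k^{1-n}$, and the upper bound applies to all ordinal queries (Theorem 2).
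3. (*Additional depth restores exact sufficiency.*) For fixed $k$ we have $N^*(n)=\Theta(n\min\{n,1/\delta\})$ (Theorem 3).
4. (*Sufficiency has a sharp threshold.*) For fixed $k$ and $\delta<1$, the ratio $\rho(n,N)$ passes from $o(1)$ to $1-o(1)$ within $n^{3/4}$ of $N=\kappa n$ (Theorem 4).

## 5 Query Selection at Equal Depth

We begin with an agent that may ask no more queries than the benchmark does. Because the user cannot be sure of reaching the best decision below a node, the other decisions below it matter too. The score $\Phi$ accounts for exactly this.

**Theorem 1.** *(Soft decision-set query trees are EVOI-sufficient.)*

*For every finite decision problem, prior, depth $n$ and $\delta\in(0,1]$, some depth-$n$ tree of soft decision-set queries has EVOI equal to $\mathrm{OPT}_n(Q_k)$.*

*Proof.* Fix a labeling. The labels below a node $h$ form a nested set $T_h$. Given any tree and model, let $J(h)$ be the expected value of the adopted decision starting from $h$. If $q$ is the query at $h$, then

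$$J(h)=\sum_j\bigl(b+\delta\Pr(q=j\mid\omega)\bigr)J(hj).$$

By induction from the leaves, $J(h)\le\Phi_\omega(T_h)$. Equality holds throughout if each node $h$ asks the soft query on $(T_{h1},\dots,T_{hk})$. Maximizing over the finitely many labelings proves the claim. □

Taking $\delta=1$ recovers both sufficiency theorems of Cohn et al. Taking $n=1$ shows that decision queries remain sufficient in the myopic setting. We show next that for $n\ge2$ the softening cannot be dropped, however slight the noise.

**Theorem 2.** *(Under any noise, ordinal query trees lose an exponential factor.)*

*For every $n\ge1$ and $\delta\in(0,1)$,*

$$k^{-n}\le\rho(n,n)\le k^{1-n}.$$

*The upper bound remains true with $O_k$ in place of $H_k$.*

*Proof.* For the lower bound, take an optimal labeled tree. Some leaf $y$ contributes at least a $1/K$ fraction of (2). Compare $u=u_y$ with $u_0$ a total of $n$ times. Adopt $u$ if every response favors it, and $u_0$ otherwise. The gain is $\mathbb E[a^n(G^u_\omega)^+-b^n(G^u_\omega)^-]$, which by (1) is at least $\mathbb E[p_\omega(y)G^u_\omega]$.

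For the upper bound, let $U=\{u_0\}\cup[k]^n$ and $V^{u_0}_\omega=0$. A model consists of a uniform ordering $\pi$ of $[k]^n$ and an independent fair coin. The first decision of $\pi$ has base value $\eta>0$. The others have distinct base values in $[-\eta,0)$, decreasing along $\pi$. On heads, add $1$ to the value of the first decision. On tails, subtract $L=(1-\gamma)(a/b)^n$ from the value of the last. The ranking does not depend on the coin. We will take $\gamma>0$ small enough that $L>1$, so that $u_0$ is optimal under the prior for small $\eta$.

An unrestricted tree can have the user spell out the first decision on heads, and contradict each symbol of the last decision on tails. With labels $u_y=y$, its gain is at least

$$\tfrac12(a^n-Lb^n)-\eta=\tfrac12\gamma a^n-\eta .$$

Now consider a labeled ordinal tree. Its gain is affine in the response probabilities at each node, so we may assume that all intended responses are deterministic functions of $\pi$. Let $f(y,u)$ and $f'(y,u)$ be the probabilities of leaf $y$ given that $u$ is first and last in $\pi$, respectively. The gain is at most

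$$\eta+\frac1{2K}\sum_{y:\,u_y\ne u_0}\bigl(f(y,u_y)-Lf'(y,u_y)\bigr).$$

Over all such trees, $f/f'$ takes finitely many values. These are at most $(a/b)^n$ and do not depend on $\gamma$ or $\eta$. Choose $\gamma$ so that none lies strictly between $L$ and $(a/b)^n$. A term of the sum is then positive only if $f=a^n$ and $f'=b^n$, in which case it equals $\gamma a^n$. For such a leaf $y$, every ordering with $u_y$ first intends all the responses leading to $y$, and no ordering with $u_y$ last intends $y_1$ at the root.

Suppose two such leaves $y\neq y'$ had $y_1=y'_1$. If $u_y=u_{y'}$, an ordering with this decision first would intend two different responses where the paths split. If $u_y\ne u_{y'}$, an ordering with $u_y$ first and $u_{y'}$ last would both intend and not intend $y_1$. Hence at most $k$ terms are positive, and the gain is at most $\eta+k\gamma a^n/(2K)$. Letting $\eta\to0$ bounds the ratio by $k/K$. □

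## 6 Query Selection with Additional Depth

We now let the agent ask $N$ decision-set queries against a benchmark of $n$ arbitrary ones. We first treat exact sufficiency and then locate the threshold.

Both parts use the following way to *transmit* the best entry of a list of decisions. Give each position in the list a codeword, and give each decision the codeword of its first occurrence. In query $t$, place a decision in set $j$ when the $t$-th symbol of its codeword is $j$. The intended responses then spell the codeword of the top-ranked decision in the list.

### 6.1 Exact Sufficiency

Our first lemma shows that a code meeting one inequality can replace every depth-$n$ tree.

**Lemma 1.** *(A good enough code dominates every query tree.)*

*Let $\delta<1$ and $R=(a/b)^n$. Suppose a code of length $N$ with $M\ge2$ words can be decoded with average error probability $\nu$, where $\nu+1/M\le1/R$. Then $\rho(n,N)\ge1$.*

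*Proof.* Given a labeled depth-$n$ tree, draw $M$ leaves independently and uniformly, and list their labels. Assign the codewords to positions by a uniform permutation, transmit the best entry, and adopt the decoded one.

By symmetry, each wrong position is decoded with probability $\nu/(M-1)$. Equivalently, we obtain the correct position with probability $\sigma=1-\nu M/(M-1)$ and a uniform position otherwise. The hypothesis gives $M\ge R$ and $\sigma(M-1)\ge M(R-1)/R$.

Fix $\omega$ and a real $\tau$. Let $A=\{y:G^{u_y}_\omega>\tau\}$ and $x=|A|/K$. Using $(1-x)^{M-1}\le1/(1+(M-1)x)$, the adopted decision has $G^u_\omega>\tau$ with probability

$$
\begin{aligned}
\sigma\bigl(1-(1-x)^M\bigr)+(1-\sigma)x
&\ge x+x(1-x)\frac{\sigma(M-1)}{1+(M-1)x}\\
&\ge x+x(1-x)\frac{R-1}{1+(R-1)x}=\frac{Rx}{Rx+1-x}.
\end{aligned}
$$

The second inequality holds because $M/(1+(M-1)x)$ is nondecreasing in $M$. By (1), the last expression is at least $p_\omega(A)$. Since $\tau$ was arbitrary, the new procedure is at least as good in every model. □

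**Theorem 3.** *(Decision-set query trees become EVOI-sufficient at depth of order $n\min\{n,1/\delta\}$.)*

*For each $k$ there are constants $\alpha_k,\alpha_k'>0$ such that, for all $n\ge1$ and $\delta\in(0,1]$,*

$$\alpha_k\,n\min\{n,1/\delta\}\le N^*(n)\le\alpha'_k\,n\min\{n,1/\delta\}.$$

*Proof.* We start with the upper bound. A Hamming ball of radius $N/4$ covers at most a fraction $e^{-N/8}$ of $\{1,2\}^N$. So if $\ln M\le N/8$, greedy selection yields $M$ words at pairwise distance greater than $N/4$. By the Bhattacharyya bound (Gallager, 1968), maximum-likelihood decoding errs with probability at most $MZ^{N/4}$ for each word, where

$$Z=\sum_i\sqrt{W_1(i)W_2(i)}=1-(\sqrt a-\sqrt b)^2\le\min\{1-\delta^2/2,\;k\sqrt b\}.$$

Note also that $\lambda\le2k\delta$ when $\delta\le1/2$.

*Case $\delta\ge1/2$.* There is a code with $K$ words, length $O(n\ln k)$, and error probability at most $b^n$ for each word. For $\delta=1$, use all of $[k]^n$. Otherwise use the code above, noting that $\ln(1/Z)\ge1/8$ and hence

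$$\ln(k/b)\le3\ln k+2\ln(1/Z)\le(24\ln k+2)\ln(1/Z).$$

Transmit the best of the $K$ labels of an optimal tree. In a given model, let $\Delta$ be the difference in value between the best and worst labels. Our expected shortfall from the best label is at most $b^n\Delta$. By (1), the shortfall of the optimal tree is at least $b^n\Delta$.

*Case $1/(13kn)\le\delta<1/2$.* Take $M=\lceil2R\rceil$ and $N=\lceil8\delta^{-2}\ln(6R^2)\rceil$. Then $\nu\le3Re^{-\delta^2N/8}\le1/(2R)$, so Lemma 1 applies. Since $\ln R\le2k\delta n$ and $1/\delta\le13kn$, we have $N=O(kn/\delta)=O(k^2n\min\{n,1/\delta\})$.

*Case $\delta<1/(13kn)$.* Let $N=2j+1=144k^2n^2+1$, so that $N\delta^2\le1$. Use the two words $1\cdots1$ and $2\cdots2$. Replace each response outside $\{1,2\}$ by a fair coin and take a majority. Each vote is correct with probability $(1+\delta)/2$. If $F(t)$ is the success probability of a majority of votes of accuracy $(1+t)/2$, then $F(0)=1/2$, and for $0\le t\le\delta$,

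$$F'(t)=\frac N2\binom{2j}{j}4^{-j}(1-t^2)^j\ge\frac N2\cdot\frac1{2\sqrt j}\cdot\frac12\ge\frac{\sqrt N}6 .$$

Hence $\nu+\frac12\le1-2k\delta n\le1-n\lambda\le1/R$, and Lemma 1 applies.

We turn to the lower bound, with $U=[k]^n$. First let one uniformly random decision have value $1$ and the others value $0$. Spelling it out in $n$ queries achieves expected value $a^n$. Any depth-$N$ tree achieves at most $(ka)^N/K$, which is smaller when $N<n$. Thus $N^*(n)\ge n$, which suffices for $\delta>1/2$.

For $\delta\le1/2$, give the decisions fixed distinct values in $[0,\eta]$, and replace the value of a uniformly random decision $v$ by $-1$. A tree in which the user contradicts each symbol of $v$ adopts $v$ with probability $b^n$. So for $N=N^*(n)$ and all small $\eta$, some labeled decision-set tree of depth $N$ adopts $v$ with probability at most $b^n+\eta$. There are finitely many such trees and their behavior does not depend on $\eta$, so one of them achieves at most $b^n$.

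For that tree, let $P_v$ be the law of the responses $Y$ given $v$, and let $P$ be their law if no value is replaced. Put $\ell_v=\ln(P(Y)/P_v(Y))$. Then $K^{-1}\mathbb E_P\exp(-\ell_{u_Y})\le b^n$, and Jensen's inequality gives

$$\mathbb E_P\,\ell_{u_Y}\ge n\ln\tfrac1{1-\delta}\ge n\delta.$$

A query can change $\ell_v$ only if $v$ is the top of its union in the original ranking. That increment has magnitude at most $\lambda$ and conditional mean at most $\delta\lambda$. Hence $\ell_v\le N\delta\lambda+X_v$, where the $X_v$ are the final values of mean-zero martingales, only one of which moves at each step. It follows that $\sum_v\mathbb E_PX_v^2\le N\lambda^2$, so $\mathbb E_PX_{u_Y}\le\lambda\sqrt N$. Therefore $n\delta\le2k\delta(N\delta+\sqrt N)$, which gives

$$N\ge\min\left\{\frac n{4k\delta},\frac{n^2}{16k^2}\right\}.\qquad\square$$

### 6.2 The Sharp Threshold

From here on, $k$ and $\delta<1$ are fixed and $n$ is large. Every $o(1)$ term is uniform over decision problems and priors. The constant $\kappa$ of the abstract satisfies

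$$(\kappa-1)\,\delta\lambda=\ln\tfrac1{1-\delta}. \tag{3}$$

Intuitively, an unrestricted tree can make a bad leaf less likely than average by a factor $(1-\delta)^n$ using the same $n$ queries that serve to find good leaves. A decision-set tree must first find a candidate and then confirm it, at $\delta\lambda$ nats of evidence per query.

For $0\le r\le n$, let $x_r$ be the fraction of $[k]^n$ in a Hamming ball of radius $r$, and let $\beta_r=\Pr(\mathrm{Bin}(n,\varepsilon)\le r)$. Set

$$s=\lceil n^{2/3}\rceil,\quad r^*=\lceil\varepsilon n\rceil+s,\quad\Lambda=n(kn)^{3s+1},\quad M_r=\lceil\Lambda/x_r\rceil .$$

Hoeffding's inequality gives $\beta_{r^*}=1-o(1)$. For a *shortlist* $S\subseteq U\setminus\{u_0\}$, define its benefit and cost by

$$g_r(S)=\beta_r\,\mathbb E\max_{u\in S\cup\{u_0\}}G^u_\omega,\qquad c_r(S)=\frac{(1-\delta)^n}{2M_r}\sum_{u\in S}\mathbb E\,(G^u_\omega)^- .$$

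We pass from arbitrary trees to shortlists, and then from shortlists to decision-set trees.

**Lemma 2.** *(Every query tree is nearly matched by a shortlist.)*

*For every finite decision problem and prior, there are $r$ and $S$ with $|S|\le M_r$ and*

$$g_r(S)-c_r(S)\ge(1-o(1))\,\mathrm{OPT}_n(Q_k).$$

*Proof.* Take an optimal labeled tree. With probability $1-1/n$ let $r=r^*$, and otherwise let $r$ be uniform on $\{0,\dots,n\}$. Draw $M_r$ leaves independently and uniformly, and let $S$ be the set of their labels other than $u_0$. Write the gain (2) as $I^+-I^-$, where $I^\pm=\mathbb E\sum_yp_\omega(y)(G^{u_y}_\omega)^\pm$.

Since $(1-\delta)^n/K=b^n\le p_\omega(y)$, the expectation of $c_r(S)$ is at most $I^-/2$.

To bound the benefit, fix $\omega$ and a nonempty set $A$ of leaves, and let $x=|A|/K$. We claim that

$$\mathbb E_r\bigl[\beta_r\bigl(1-(1-x)^{M_r}\bigr)\bigr]\ge(1-o(1))\,p_\omega(A). \tag{4}$$

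Let $j$ be the least radius with $x_j\ge x$. Condition on the intended response at every node of the tree. Exactly $\binom nd(k-1)^d$ leaves are then reached through $d$ corruptions. Each has probability $a^{n-d}b^d$, which decreases with $d$. Since $|A|\le Kx_j$, this shows $p_\omega(A)\le\beta_j$.

Also $x_{i+1}\le kn\,x_i$ for every $i$, so $x_j\le kn\,x$ (for $j=0$, because $A$ is nonempty). Hence every $r\le j+3s$ has $xM_r\ge n$, and so $(1-x)^{M_r}\le e^{-n}$.

If $j+2s>\varepsilon n$, then $r^*\le j+3s$, and the choice $r=r^*$ alone contributes $1-o(1)$ to the left side of (4).

Otherwise, for $D\sim\mathrm{Bin}(n,\varepsilon)$ and $i<j+s$,

$$\frac{\Pr(D=i+1)}{\Pr(D=i)}=\frac{(n-i)\varepsilon}{(i+1)(1-\varepsilon)}\ge\frac{\varepsilon n}{\varepsilon n-s}\ge1+\frac sn .$$

Thus $\beta_{j+s}\ge(1+s/n)^s\beta_j\ge e^{n^{1/3}/2}\beta_j$. The choice $r=j+s$ has probability at least $1/(n(n+1))$, so for large $n$ it contributes at least $\beta_j$. This proves (4).

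Apply (4) to $A=\{y:G^{u_y}_\omega>\tau\}$, integrate over $\tau>0$, and average over $\omega$. This shows that the expectation of $g_r(S)$ is at least $(1-o(1))I^+$. For large $n$, the expectation of $g_r(S)-c_r(S)$ is therefore at least $(1-o(1))(I^+-I^-)$, and some outcome $(r,S)$ does as well. □

**Lemma 3.** *(Every shortlist is realized by a decision-set query tree.)*

*There is a sequence $\zeta_n\to0$, depending only on $k$ and $\delta$, with the following property. For all $r$ and all $S$ with $|S|\le M_r$, a random labeled decision-set tree of depth at most $\kappa n+n^{3/4}$ has expected gain at least*

$$(1-\zeta_n)\,g_r(S)-\zeta_n\,c_r(S).$$

*Proof.* Let $n'=\lfloor n^{3/4}/2\rfloor$ and $\xi=e^{-\delta^2n'/8}$. Since $\ln\Lambda=O(n^{2/3}\ln n)$, we have $\Lambda\xi\to0$.

*Finding a candidate.* Give each decision in $S\cup\{u_0\}$ an independent uniform codeword in $[k]^{n+n'}$, and transmit the top-ranked one, $u^*$. Say that a decision *matches* if its codeword differs from the observed responses in at most $r$ of the first $n$ places and at most $(\varepsilon+\delta/4)n'$ of the rest. If exactly one decision matches and it is not $u_0$, it becomes the candidate. Otherwise adopt $u_0$.

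Fix $\omega$. By Hoeffding's inequality, $u^*$ matches with probability at least $\beta_r(1-\xi)$. Condition on its codeword and on the responses. Every other codeword is still uniform, and it differs from the responses in each place with probability $1-1/k\ge\varepsilon+\delta/2$. It therefore matches with probability at most $x_r\xi\le2\Lambda\xi/M_r$. In particular, $u^*$ is the only match with probability at least $\beta_r(1-\xi)(1-2\Lambda\xi)$.

*Confirming the candidate.* Compare the candidate $u$ with $u_0$ a total of $\lceil(\kappa-1)n\rceil+s$ times. Adopt $u$ if response $1$ outnumbers response $2$ by at least $\theta=\delta(\kappa-1)n$, and otherwise adopt $u_0$.

If $G^u_\omega>0$, the expected margin is at least $\theta+\delta s$, so $u$ passes with probability $1-o(1)$. If $G^u_\omega<0$, the responses have law $W_2$. A passing sequence is at most $e^{-\lambda\theta}$ times as likely under $W_2$ as under $W_1$. By (3), $u$ then passes with probability at most $(1-\delta)^n$.

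Thus, whenever $G^{u^*}_\omega>0$, we adopt $u^*$ with probability at least $(1-o(1))\beta_r$. A decision with $G^u_\omega<0$ is not $u^*$, so we adopt it with probability at most $2\Lambda\xi(1-\delta)^n/M_r$. The expected gain is at least $(1-o(1))g_r(S)-4\Lambda\xi\,c_r(S)$. The depth is at most $\kappa n+n'+s+1\le\kappa n+n^{3/4}$. □

The next lemma shows that no decision-set tree can substantially overlap these two phases. The reason is that a tree can gather evidence of safety for only a few decisions, and early on it cannot tell which ones deserve the effort.

**Lemma 4.** *(Below the threshold, decision-set query trees can be nearly worthless.)*

*Let $N=\lfloor\kappa n-n^{3/4}\rfloor$. For large $n$ there is a decision problem with $\mathrm{OPT}_n(Q_k)\ge1/4$ and $\mathrm{OPT}_N(H_k)=o(1)$.*

*Proof.* Let $U=\{u_0\}\cup[k]^n$ and $V^{u_0}_\omega=0$. For $z\in[k]^n$, let $\Gamma(z)$ be the Hamming ball of radius $r^*$ about $z$. For each $z$, fix distinct base values in $(0,1/n]$ for the decisions in $[k]^n$, larger inside $\Gamma(z)$ than outside. Draw $z$ uniformly, and then choose between two cases with equal probability:

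- *Safe case:* add $1$ to the value of every decision in $\Gamma(z)$. This leaves the ranking unchanged.
- *Unsafe case:* draw $v\in[k]^n$ uniformly and independently of $z$, and replace its value by $-L$, where $L=b^{-n}/4$. This moves $v$ to the bottom of the ranking.

Since $L/K=(1-\delta)^{-n}/4\to\infty$, the decision $u_0$ is optimal under the prior. An unrestricted tree can have the user spell $z$ in the safe case and contradict each symbol of $v$ in the unsafe case. With $u_y=y$, its gain is at least $(\beta_{r^*}-Lb^n)/2\ge1/4$.

Now fix a labeled decision-set tree of depth $N$, with responses $Y$. Let $P$ denote probability in the safe case, and $P_v$ probability in the unsafe case given $v$, with $z$ random in both. For a history $h$, put $\ell_v(h)=\ln(P(h)/P_v(h))$. The gain is at most

$$\frac1n+\frac12\sum_{y:\,u_y\ne u_0}\Bigl[P\bigl(Y=y,\;u_y\in\Gamma(z)\bigr)-\frac LK\,P_{u_y}(y)\Bigr].$$

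A term is positive only if $\ell_{u_y}(y)>\ln(L/K)$. It therefore suffices to prove

$$P\bigl(\exists v\in\Gamma(z):\ \ell_v(Y)>\ln(L/K)\bigr)=o(1). \tag{5}$$

*Step 1: few decisions have been tested.* For a history $h$ of length $t$, let $B(h)=\{v:\ell_v(h)>\ln2\}$. We claim that $|B(h)|\le2t$.

Let $T(z,h)$ be the set of decisions that, in the safe ranking for $z$, are the top of the union in one of the $t$ queries along $h$. If $v\notin T(z,h)$, moving $v$ to the bottom changes none of those intended responses. Hence

$$P_v(h)\ge P(h)\,P\bigl(v\notin T(z,h)\mid h\bigr).$$

So each $v\in B(h)$ has $P(v\in T(z,h)\mid h)>1/2$. These probabilities sum over $v$ to at most $t$, which proves the claim.

*Step 2: no good decision is tested early.* Let $t_0=n-\lceil n^{3/4}/2\rceil$, which is less than $N$ for large $n$. Let $E_1$ be the event that $B(Y_{\le t})$ meets $\Gamma(z)$ for some $t\le t_0$.

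Put $C=\ln(ka)-\varepsilon\lambda$. This is the divergence of $W_1$ from the uniform law, so $C>0$. If a user spells $z$, each string of $\Gamma(z)$ is observed with probability at least $a^ne^{-\lambda r^*}$. These probabilities sum to at most $1$, so

$$x_{r^*}\le e^{-Cn+\lambda(s+1)}.$$

With probability $1-o(1)$, at least $\varepsilon t_0-s$ of the first $t_0$ responses are corrupted. Given $z$, a history $h$ of length $t_0$ with that many corruptions has probability at most $k^{-t_0}e^{Ct_0+\lambda s}$. By Step 1, the sets $B$ along $h$ hold at most $2n^2$ decisions in total, so they meet $\Gamma(z)$ for at most a fraction $2n^2x_{r^*}$ of all $z$. Summing over $h$ and averaging over $z$,

$$P(E_1)\le o(1)+2n^2e^{-C(n-t_0)+\lambda(2s+1)}=o(1).$$

*Step 3: evidence accumulates slowly.* Given any history, the next response is distributed as a mixture of the $W_j$ under both $P$ and $P_v$. So each increment of $\ell_v$ lies in $[-\lambda,\lambda]$ and has conditional mean at most $\delta\lambda$ under $P$. Let $E_2$ be the event that, for some $1\le t\le N$ and some $v\in B(Y_{\le t})$,

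$$\ell_v(Y)-\ell_v(Y_{\le t})>\delta\lambda(N-t)+\lambda s .$$

For each $t$, condition on $Y_{\le t}$ and apply Hoeffding's inequality to each of the at most $2N$ members of $B(Y_{\le t})$. This gives $P(E_2)\le2N^2e^{-s^2/(2N)}=o(1)$.

Finally, suppose neither event occurs, and let $v\in\Gamma(z)$. If $v$ never enters $B$, then $\ell_v(Y)\le\ln2$. Otherwise it first enters at a time $t>t_0$, when $\ell_v(Y_{\le t})\le\ln2+\lambda$. In both cases, by (3),

$$
\begin{aligned}
\ell_v(Y)&\le\ln2+\lambda(s+1)+\delta\lambda(N-t_0)\\
&\le n\ln\tfrac1{1-\delta}-\tfrac12\delta\lambda n^{3/4}+O(n^{2/3}).
\end{aligned}
$$

For large $n$ this is below $\ln(L/K)=n\ln\frac1{1-\delta}-\ln4$, which proves (5). □

The three lemmas combine to give our main result.

**Theorem 4.** *(EVOI-sufficiency of decision-set query trees has a sharp threshold at depth $\kappa n$.)*

*Fix $k\ge2$ and $\delta\in(0,1)$, and let*

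$$\kappa=1+\frac{\ln\frac1{1-\delta}}{\delta\,\ln\left(1+\frac{k\delta}{1-\delta}\right)}.$$

*As $n\to\infty$,*

$$\rho(n,N)\ge1-o(1)\ \text{ if } N\ge\kappa n+n^{3/4},\qquad\rho(n,N)=o(1)\ \text{ if } N\le\kappa n-n^{3/4}.$$

*Proof.* Apply Lemma 3 to the pair $(r,S)$ from Lemma 2. Once $\zeta_n\le1/2$, the expected gain is at least

$$(1-\zeta_n)\bigl(g_r(S)-c_r(S)\bigr)\ge(1-o(1))\,\mathrm{OPT}_n(Q_k).$$

Since $\rho(n,N)$ is nondecreasing in $N$, this gives the first statement, and Lemma 4 gives the second. □

## 7 Algorithms and Computational Complexity

Let $m=|U|$. We measure cost by the number of expectations under $\psi$ that an algorithm evaluates.

**Exhaustive Soft Query Tree Selection Algorithm.** By Theorem 1, evaluating the expected score of each of the $m^{k^n}$ labelings finds an optimal depth-$n$ tree.

**Greedy Decision-Set Query Tree Selection Algorithm.** For each $r\in\{0,\dots,n\}$, start from $S=\emptyset$ and repeatedly add the decision $u$ with the largest margin

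$$g_r(S\cup\{u\})-g_r(S)-c_r(\{u\}).$$

Stop when $|S|=M_r$ or no margin is positive. Keep the pair $(r,S)$ with the largest $g_r(S)$, and ask the queries of Lemma 3. The algorithm evaluates $O(nm^2)$ expectations, and it stores the tree implicitly as at most $m$ codewords.

Its analysis adapts the argument of Nemhauser et al. (1978), which Viappiani and Boutilier (2010) applied to single queries.

**Corollary 1.** *(A constant fraction of the optimal EVOI can be obtained efficiently at the threshold.)*

*For fixed $k$ and $\delta<1$, the greedy algorithm asks at most $\kappa n+n^{3/4}$ decision-set queries and has expected gain at least $(1-1/e-o(1))\,\mathrm{OPT}_n(Q_k)$.*

*Proof.* Let $(r,S^*)$ be given by Lemma 2, and put $F=g_r(S^*)-c_r(S^*)$. The function $g_r$ is monotone and submodular, so at any $S$ the margins of the members of $S^*$ sum to at least $F-g_r(S)$. While $g_r(S)<F$, some margin is therefore at least $(F-g_r(S))/M_r>0$, and the next step raises $g_r$ by at least this amount. The run for this $r$ thus ends with $g_r(S)\ge(1-1/e)F$, and the pair we keep has at least this benefit.

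Every added decision had positive margin, so the cost of the kept pair is at most its benefit. By Lemma 3, the expected gain is at least $(1-2\zeta_n)(1-1/e)F$. □

## 8 Discussion

We asked what becomes of EVOI-sufficiency when the user's responses are unreliable. With a fixed number of queries, sufficiency survives if decision-set queries are softened, and it fails by an exponential factor for every query set based on rankings. Ordinary decision-set queries recover all of the EVOI at depth $\Theta(n\min\{n,1/\delta\})$, and nearly all of it at depth $\kappa n+o(n)$, where the constant $\kappa$ cannot be lowered.

The extra $(\kappa-1)n$ queries pay for protection against rare, large losses. If all values lie in $[0,1]$ and an additive loss of $o(1)$ is acceptable, the confirmation phase of Lemma 3 can be omitted, because a wrong candidate appears with probability at most $2\Lambda\xi$. Depth $n+o(n)$ then suffices.

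Several questions remain open. We have not determined the leading constant of $N^*(n)$, its exact dependence on $k$, or the threshold for general ordinal queries. Our noise is also independent of what is asked, whereas people tend to err more on close comparisons, and finding sufficient query trees for such users is a natural next step.
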